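# OPTIMALITY OF THE VAW META-LEARNER FOR LABELS WITH FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rokhlin and Karapetyants (2025) aggregated discounted Vovk-Azoury-Warmuth (VAW) experts by the VAW forecaster itself. This avoids clipping, but costs $N\ln T$ against the best of $N$ experts, while $\ln N$ suffices for bounded labels. We show that the larger cost is unavoidable when only the conditional second moment of the labels is bounded, by $Y^2$. The minimax expected regret against the best expert is then $(1+o(1))NY^2\ln(T/N)$, and the VAW meta-learner attains it, including the constant. So selecting one expert is as hard as linear regression on all of them. On the pool of discounted experts itself, every meta-learner has worst-case expected regret $\Omega((\ln T)^2)$. We also find the minimax regret, up to absolute constants, for every number of moments $p\ge2$.

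*2010 Mathematics Subject Classification.* Primary 68W27; Secondary 68Q32, 60G42.

*Key words and phrases.* Vovk-Azoury-Warmuth algorithm; expert advice; heavy tails; minimax regret.

## 1. Introduction

Many online methods run several forecasters in parallel and combine them by a meta-learner. For the squared loss and bounded labels, the cost of this step is well understood. Competing with the best of $N$ experts costs $\Theta(\ln N)$, whatever the horizon $T$ [18, 9]. Competing with their best linear combination costs about $N\ln T$, which is achieved by the Vovk-Azoury-Warmuth (VAW) forecaster [19, 3]. The same exponential gap between selection and linear aggregation appears in statistics [17].

The choice of meta-learner matters in non-stationary regression. Jacobsen and Cutkosky [10] introduced the discounted VAW (DVAW) forecaster and combined $N=O(\ln T)$ copies of it by a meta-algorithm that clips their predictions. Rokhlin and Karapetyants [15] used VAW for this purpose instead, and later applied the resulting VE-DVAW ensemble to kernel regression [16]. Their analysis compares the meta-learner with a single expert, chosen after the labels are seen. It therefore pays for linear aggregation and uses only selection. The result is an additional term of order $(\ln T)^2$, which is recorded as a drawback in [15, Remark 3.3].

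The guarantee of VAW, however, does not need bounded labels. In expectation it needs only a bound on their conditional second moment, an assumption used for related estimators in [13]. It is natural to ask whether any meta-learner does better under this assumption.

The closest result we know is due to Moulin, Esposito and van der Hoeven [12]. They observe that the usual bounds contain the largest label, and can become polynomial in $T$ under heavy tails. For bounded experts and finite variance they obtain a bound of order $\ln(NT)$ on the *pseudo-regret*, where the expert is fixed before the labels are drawn. Aggregation with unbounded outputs in the batch setting was studied in [2], and heavy-tailed convex losses were recently treated in [1]. To our knowledge, the minimax squared-loss regret against the expert that is best on the realized data has not been determined under moment assumptions.

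In this paper we show that for this criterion the VAW meta-learner is optimal. Under finite variance the minimax regret is asymptotically $NY^2\ln(T/N)$, and VAW attains it (Theorem 3.1). The lower bound is not confined to specially designed experts: on the DVAW pool of [15], the term $(\ln T)^2$ is necessary for every meta-learner (Theorem 3.2). We then describe the transition to the classical rate. With $p\ge2$ moments and $T\ge4N^2$, the minimax regret is
$$
Y^2\left(\ln(N+1)+N^{2/p}\min\left\{\frac p{p-2},\ \ln T\right\}\right)
$$
up to absolute constants (Theorem 4.2). One algorithm, which knows $Y$, attains this order for all $p$. A binary tree of VAW forecasters attains it up to logarithmic factors, without knowing $Y$ and without clipping (Proposition 4.4).

## 2. Preliminaries

Let $(\mathscr F_t)_{t=0}^T$ be a filtration, and write $\mathsf E_{t-1}=\mathsf E(\cdot\,|\mathscr F_{t-1})$. In round $t$ the experts announce $z_t=(z_{t,1},\dots,z_{t,N})$, the meta-learner predicts $\hat y_t$, and the label $y_t$ is revealed. The vector $z_t$ is $\mathscr F_{t-1}$-measurable (predictable), $y_t$ is $\mathscr F_t$-measurable, and $\hat y_t$ is a function of $z_1,y_1,\dots,y_{t-1},z_t$. The pool also contains the zero expert $z_{t,0}=0$, so its size is $M=N+1$. The regret is
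$$
R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{0\le k\le N}\sum_{t=1}^T(y_t-z_{t,k})^2 .
$$
We omit the factor $1/2$ that multiplies the loss in [15].

For $p\in[2,\infty)$ we assume that
$$
\mathsf E_{t-1}|y_t|^p\le Y^p,\qquad t=1,\dots,T, \tag{2.1}
$$
$$
\mathsf E\sum_{t=1}^Tz_{t,k}^2\le6Y^2T,\qquad k=1,\dots,N. \tag{2.2}
$$
No model for the labels is assumed. In particular, (2.1) holds for every individual sequence in $[-Y,Y]$. The constant in (2.2) is chosen so that DVAW experts qualify. Put
$$
\mathscr R_p(N,T)=\inf\ \sup\ \mathsf E R_T,
$$
where the infimum is over meta-learners and the supremum is over processes satisfying (2.1) and (2.2).

Given features $x_t\in\mathbb R^d$, the DVAW algorithm $\mathscr A_\gamma(\lambda)$ with $\gamma\in(0,1]$, $\lambda>0$ and zero hints is defined by $\Sigma_0=\lambda I$, $\theta_0=0$,
$$
\Sigma_t=\gamma\Sigma_{t-1}+x_tx_t^\top,\qquad \hat y_t=\gamma x_t^\top\Sigma_t^{-1}\theta_{t-1},\qquad \theta_t=\gamma\theta_{t-1}+y_tx_t .
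$$
The VAW algorithm is $\mathscr A(\lambda)=\mathscr A_1(\lambda)$, and $\mathscr A_0$ is the zero expert. The pool of [15] consists of the algorithms $\mathscr A_\gamma(\overline\lambda)$ with $\gamma$ in
$$
\mathscr S_\gamma=\left\{\frac{\eta_i}{1+\eta_i}:\ \eta_i=\min\{2db^i,dT\},\ i\in\mathbb Z_+\right\}\cup\{0\},\qquad b>1 .
$$
VE-DVAW runs $\mathscr A(\lambda)$ with their predictions as features.

The following facts are known; see [5, Section 11.8] and the proof of [15, Theorem 3.2]. We include the argument because we need them without any bound on the labels.

**Lemma 2.1.** *Put $h_t=x_t^\top\Sigma_t^{-1}x_t\in[0,1)$. For any data, the predictions of $\mathscr A_\gamma(\lambda)$ satisfy $\sum_t\hat y_t^2\le6\sum_ty_t^2$. If $\gamma=1$, then for every $u\in\mathbb R^d$,*
$$
\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-\langle u,x_t\rangle)^2\le\lambda\|u\|_2^2+\sum_{t=1}^Th_ty_t^2, \tag{2.3}
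$$
$$
\sum_{t=1}^Th_t\le d\ln\left(1+\frac{\sum_{t=1}^T\|x_t\|_2^2}{\lambda d}\right). \tag{2.4}
$$

*Proof.* Let $Q_t=\theta_t^\top\Sigma_t^{-1}\theta_t$. The Sherman-Morrison formula
$$
(\gamma\Sigma_{t-1})^{-1}=\Sigma_t^{-1}+\frac{\Sigma_t^{-1}x_tx_t^\top\Sigma_t^{-1}}{1-h_t}
$$
gives $Q_t=\gamma Q_{t-1}-\hat y_t^2/(1-h_t)+2y_t\hat y_t+h_ty_t^2$. Hence $\hat y_t^2-2y_t\hat y_t\le Q_{t-1}-Q_t+h_ty_t^2$, and
$$
\sum_t(y_t-\hat y_t)^2\le\sum_ty_t^2-Q_T+\sum_th_ty_t^2\le2\sum_ty_t^2 .
$$
The first claim follows from the triangle inequality, since $(1+\sqrt2)^2<6$.

For $\gamma=1$, the quantity $\sum_ty_t^2-Q_T$ is the minimum over $u$ of $\lambda\|u\|_2^2+\sum_t(y_t-\langle u,x_t\rangle)^2$. This proves (2.3). Finally, $h_t\le-\ln(1-h_t)=\ln\det\Sigma_t-\ln\det\Sigma_{t-1}$, and (2.4) follows from $\det\Sigma_T\le(\operatorname{tr}\Sigma_T/d)^d$. □

Thus, under (2.1), DVAW experts satisfy (2.2) for arbitrary predictable features.

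For lower bounds we use the usual reduction to an offset process (cf. [14]). Put
$$
\mu_t=\mathsf E_{t-1}y_t,\qquad G_k=\sum_{t=1}^T(2y_tz_{t,k}-z_{t,k}^2).
$$
The number $G_k$ is the advantage of expert $k$ over the zero expert, so $G_0=0$. Every predictable $\hat y_t$ satisfies $\mathsf E_{t-1}(y_t-\hat y_t)^2\ge\mathsf E_{t-1}y_t^2-\mu_t^2$. Therefore
$$
\mathsf ER_T\ge\mathsf E\max_{0\le k\le N}G_k-\mathsf E\sum_{t=1}^T\mu_t^2 . \tag{2.5}
$$
This holds even for a forecaster that knows the law of the data.

## 3. The minimax regret under finite variance

**Theorem 3.1.** *Let $1\le N\le T$ and $p=2$. Under (2.1) and (2.2), the VAW meta-learner $\mathscr A(\lambda)$ satisfies*
$$
\mathsf ER_T\le\lambda+NY^2\ln\left(1+\frac{6Y^2T}\lambda\right). \tag{3.1}
$$
*Moreover,*
$$
N\ln\frac T{N+\ln T}-6N\ \le\ \frac{\mathscr R_2(N,T)}{Y^2}\ \le\ N\ln\left(1+\frac{6T}N\right)+N. \tag{3.2}
$$
*In particular, $\mathscr R_2(N,T)=(1+o(1))NY^2\ln(T/N)$ as $T/N\to\infty$, uniformly in $N$. For each fixed $Y$ this value is attained by $\mathscr A(N)$.*

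*Proof.* (1) *The upper bound.* The zero expert does not affect the predictions of VAW, so we apply Lemma 2.1 in dimension $N$ with $x_t=z_t$. Taking $u\in\{0,e_1,\dots,e_N\}$, we get $R_T\le\lambda+\sum_th_ty_t^2$. The variable $h_t$ is predictable, so $\mathsf Eh_ty_t^2\le Y^2\mathsf Eh_t$. Now (3.1) follows from (2.4), (2.2) and Jensen's inequality. The choice $\lambda=NY^2$ gives the upper bound in (3.2).

(2) *The construction.* By scaling, let $Y=1$. Fix $\kappa\in[1,N]$ and put
$$
n=\lfloor T/N\rfloor,\qquad s_0=N+\ln T,\qquad s_i=s_0+\kappa i,\qquad q_i=\kappa/s_i^2 .
$$
Comparison with an integral gives $\sum_{i\ge1}q_i\le1/s_0$.

Split the first $Nn$ rounds into $N$ blocks of length $n$. The labels are independent. In the $i$-th round of each block the label equals $s_i/\sqrt\kappa$ with probability $q_i$, and $0$ otherwise, so its second moment is $1$. Labels outside the blocks are zero.

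Expert $k$ predicts $\sqrt\kappa$ in block $k$, up to and including the round of the first nonzero label in that block. If there is no such label, it does so throughout the block. In all other rounds it predicts $0$. These predictions are predictable, and $\sum_tz_{t,k}^2\le\kappa n\le T$.

The squared mean of the $i$-th label of a block is $q_i$. Hence
$$
\sum_t\mu_t^2\le N/s_0\le1. \tag{3.3}
$$
Let $H_k=s_i$ if the first nonzero label of block $k$ occurs in its $i$-th round, and let $H_k=0$ if there is none. In the first case $G_k=2s_i-\kappa i\ge s_i$. Since $G_0=0$, we always have $\max_kG_k\ge\max_kH_k$. The variables $H_1,\dots,H_N$ are independent and identically distributed.

(3) *The contribution of one expert.* Put $\Lambda=\sum_{i=1}^n\kappa/s_i$. Then
$$
\ln\frac{s_{n+1}}{s_1}\le\Lambda\le\ln\frac{s_n}{s_0}\le\ln(1+T)\le s_0 .
$$
Using $s_{n+1}\ge\kappa T/N$ and $s_1\le2s_0$, we obtain
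$$
\mathsf EH_1=\sum_{i=1}^ns_iq_i\prod_{1\le l<i}(1-q_l)\ge\left(1-\frac1{s_0}\right)\Lambda\ge\Lambda-1\ge\ln\frac{\kappa T}{2Ns_0}-1 .
$$

(4) *The contributions add up.* Let $F(x)=\mathsf P(H_1>x)$. We have $F(x)\le1/s_0$ for all $x\ge0$. For $x\ge s_0$,
$$
F(x)\le\sum_{i:\,s_i>x}\frac\kappa{s_i^2}\le\frac\kappa{x^2}+\frac1x\le\frac2x .
$$
Thus $\int_0^\infty F^2\,dx\le5/s_0\le5/N$. By the Bonferroni inequality,
$$
\mathsf E\max_kH_k\ge\int_0^\infty\left(NF-\frac{N^2}2F^2\right)dx\ge N\,\mathsf EH_1-\frac52N .
$$
Together with (2.5) and (3.3), this shows that every forecaster has
$$
\mathsf ER_T\ge N\ln\frac{\kappa T}{N(N+\ln T)}-6N. \tag{3.4}
$$
For $\kappa=N$ this is the lower bound in (3.2).

The two sides of (3.2) differ by at most $9N+N\ln(1+N^{-1}\ln T)$. Since $N^{-1}\ln T\le1+\ln(T/N)$, the difference is $o(N\ln(T/N))$. The last claim follows from (3.1) with $\lambda=N$. □

In this construction an expert steadily falls behind the zero expert. When it is behind by about $s$, the variance budget allows a rare label that puts it ahead by about $s$. Each scale of $s$ contributes equally to the expectation, which produces the logarithm. Large gains of different experts seldom occur together, which produces the factor $N$.

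DVAW experts all see the same data, and their predictions cannot be prescribed separately. Nevertheless, the timing of the features is enough to activate them one after another.

**Theorem 3.2.** *Fix $d\ge1$ and $b>1$. Let the experts be $\mathscr A_\gamma(\overline\lambda)$, $\gamma\in\mathscr S_\gamma$, with any $\overline\lambda\in(0,1]$. There is $c=c(b)>0$ with the following property. For all sufficiently large $T$ there exist predictable features $x_t\in\{0,e_1\}$ and independent symmetric labels with $\mathsf Ey_t^2\le Y^2$, for which every forecaster has*
$$
\mathsf ER_T\ge cY^2(\ln T)^2 .
$$
*On the other hand, for fixed $\lambda$ and $Y$, VE-DVAW has $\mathsf ER_T=O((\ln T)^2)$ for all predictable features and all labels satisfying (2.1) with $p=2$.*

*Proof.* The upper bound follows from Lemma 2.1 and (3.1), since $N=O(\ln T)$. DVAW is linear in the labels, so for the lower bound we may take $Y=1$. Throughout the proof $T$ is sufficiently large.

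(1) *Selecting a subgrid.* Let $j=\lceil\log_b3\rceil$. Keep the experts with $\eta=2db^{ji}\le T^{1/4}$, $i\in\mathbb Z_+$. Their number $K$ satisfies
$$
\frac{\ln T}{5\ln(3b)}\le K\le\ln T .
$$
Number them so that their discount factors are $\beta_1>\dots>\beta_K\ge2/3$. Since $1+3/\eta\ge(1+1/\eta)^2$ for $\eta\ge1$, we have $\beta_{k+1}\le\beta_k^2$. Also, $\beta_1\le\exp(-T^{-1/4}/2)$.

Put $\varepsilon=T^{-1/16}$, and let $m_k$ be the least integer with $\beta_k^{m_k}\le\varepsilon$. Then $1\le m_k\le T^{1/4}\ln T$, and
$$
\tfrac23\varepsilon\le\beta_k^{m_k}\le\varepsilon,\qquad \beta_l^{m_k}\le\varepsilon^2\quad\text{for }l>k. \tag{3.5}
$$

(2) *The data.* Put
$$
n=\lfloor T^{1/4}\rfloor,\qquad s_i=K+1+\varepsilon^2i,\qquad A_i=8s_i/\varepsilon .
$$
Call a round *idle* if $x_t=0$ and $y_t=0$. There are $K$ consecutive phases, each with $n$ episodes. Episode $i$ of phase $k$ consists of the following rounds, in this order:

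- $\lceil\sqrt T\rceil$ idle rounds;
- a *probe*, with $x_t=e_1$ and $y_t=\pm1$ equally likely;
- $m_k-1$ idle rounds;
- a *test*, with $x_t=e_1$, where $y_t$ takes each of the values $\pm A_i$ with probability $1/(2A_i^2)$ and is zero otherwise.

The episodes occupy $O(T^{3/4}\ln T)$ rounds, and the remaining rounds are idle. All labels are independent. There is one modification: after the first nonzero test label, all subsequent features are replaced by zero. All experts predict zero from then on.

(3) *The predictions of the experts.* Let $\chi_t=\mathbf 1\{x_t=e_1\}$. Expert $l$ predicts
$$
z_{t,l}=\chi_t\,\frac{\sum_{r<t}\beta_l^{t-r}\chi_ry_r}{\overline\lambda\beta_l^t+\sum_{r\le t}\beta_l^{t-r}\chi_r}.
$$
Consider a probe or a test that is not preceded by a nonzero test label. The denominator is at least $1$, and all past labels lie in $[-1,1]$. The regularizer and the earlier episodes contribute at most
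$$
\rho=(T+1)\exp(-T^{1/4}/2)
$$
in absolute value to the numerator, and at most $\rho$ to the denominator. Hence $|z_{t,l}|\le\rho$ in a probe. In a test of phase $k$, (3.5) gives
$$
\varepsilon/2\le|z_{t,k}|\le2\varepsilon,\qquad |z_{t,l}|\le2\varepsilon^2\quad\text{for }l>k .
$$

(4) *Bounding the advantage.* Let $B_{k,i}$ be the event that the first nonzero test label occurs in episode $i$ of phase $k$ and has the same sign as the prediction of expert $k$. On this event,
$$
G_k\ge A_i\varepsilon-4\varepsilon^2i-4\varepsilon^4Kn-3\rho T\ge8s_i-4s_i=4s_i .
$$
The three negative terms account for the tests of phase $k$, the tests of earlier phases, and the probes. We used $\varepsilon^4n\le1$ and $3\rho T\le4$.

The probability that some test label is nonzero is at most
$$
K\sum_{i=1}^n\frac{\varepsilon^2}{64s_i^2}\le\frac K{64(K+1)}<\frac12 .
$$
By independence and symmetry, $\mathsf P(B_{k,i})\ge1/(4A_i^2)$. The events $B_{k,i}$ are disjoint and $\mu_t=0$, so (2.5) yields
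$$
\mathsf ER_T\ge K\sum_{i=1}^n\frac{s_i}{A_i^2}=\frac K{64}\sum_{i=1}^n\frac{\varepsilon^2}{s_i}\ge\frac K{64}\ln\frac{s_{n+1}}{s_1}\ge\frac K{64}\ln\frac{T^{1/8}}{K+2}.
$$
The bounds on $K$ complete the proof. □

*Remark 3.3.* The proof of (3.1) applies to all linear combinations of the experts with $\|u\|_2\le1$. Hence (3.2) holds for every set of weight vectors that contains $\{0,e_1,\dots,e_N\}$ and lies in the unit ball. Selection, convex aggregation and linear aggregation over this ball have the same asymptotic minimax regret under finite variance.

*Remark 3.4.* For $\kappa=1$ the experts in (3.4) take only the values $0$ and $Y$. If $N=T^{o(1)}$, the lower bound is still $(1-o(1))NY^2\ln T$. Thus, for bounded experts, the pseudo-regret bound $O(\ln(NT))$ of [12] cannot be extended to the expected regret by any algorithm.

*Remark 3.5.* Theorem 3.2 concerns the regret against the best DVAW expert, which is the source of the term $(\ln T)^2$ in [15]. It does not assert that this term is necessary in the dynamic regret against sequences of weight vectors.

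## 4. The minimax regret under higher moments

We first bound the upper tail of a martingale with a quadratic drift. For $p=2$ such a bound is the Dubins-Savage inequality [7], and $L_p$ versions are given in [11]. We need constants that do not depend on $p$. The proof uses the truncation method of Fuk and Nagaev [8].

**Lemma 4.1.** *Let $p\ge2$, let $v_t\ge0$ be predictable, and let $X_t$ be martingale differences with $\mathsf E_{t-1}|X_t|^p\le v_t^p$. Then $S=\sum_{t=1}^T(X_t-v_t^2)$ satisfies*
$$
\mathsf P(S>x)\le4\left(\frac{32}x\right)^{p/2}+2e^{-x/18},\qquad x>0. \tag{4.1}
$$

*Proof.* (1) *A supermartingale.* For $\tau>8$ put
$$
\theta=\min\left\{\frac19,\ \frac p{4\tau}\ln\frac\tau8\right\}.
$$
We claim that
$$
8\theta e^{\theta\min\{\tau,u\}}\le\max\{1,u\}^{p/2-1},\qquad u\ge0. \tag{4.2}
$$
For $u\le1$ this follows from $8e^{1/9}<9$. For $u\ge\tau$ it follows from
$$
8\theta\tau e^{\theta\tau}\le8e^{2\theta\tau}\le8(\tau/8)^{p/2}\le\tau^{p/2}.
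$$
On $[1,\tau]$ it then follows from the convexity of $\theta u-(p/2-1)\ln u$.

Put $\widetilde X_t=X_t\mathbf 1\{X_t\le\tau\}$. Let us prove that
$$
\mathsf E_{t-1}\exp\big(\theta(\widetilde X_t-v_t^2/2)\big)\le1. \tag{4.3}
$$
This is clear where $v_t=0$. Elsewhere, put $\zeta=X_t/v_t$ and $B=\{1/\theta<X_t\le\tau\}$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$
e^{\theta\widetilde X_t}\le1+\theta\widetilde X_t+\theta^2\widetilde X_t^2+e^{\theta X_t}\mathbf 1_B .
$$
We have $\mathsf E_{t-1}\widetilde X_t\le0$ and $\mathsf E_{t-1}\widetilde X_t^2\le v_t^2$. On $B$, both $1<\theta^2v_t^2\zeta^2$ and $X_t-v_t^2/4\le\min\{\tau,\zeta^2\}$ hold. Using (4.2), we get
$$
\begin{aligned}
\mathsf E_{t-1}e^{\theta(\widetilde X_t-v_t^2/4)}
&\le(1+\theta^2v_t^2)e^{-\theta v_t^2/4}+\theta^2v_t^2\,\mathsf E_{t-1}\big[\zeta^2e^{\theta\min\{\tau,\zeta^2\}}\big]\\
&\le1+\frac{\theta v_t^2}8\,\mathsf E_{t-1}(\zeta^2+|\zeta|^p)\le e^{\theta v_t^2/4}.
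\end{aligned}
$$
This is (4.3).

(2) *Peeling.* We may assume $x>32$, since otherwise (4.1) is trivial. Let $V_t=\sum_{r\le t}v_r^2$. For $s=2^jx$, $j\in\mathbb Z_+$, consider the event
$$
D_s=\{S>x,\ s\le x+V_T<2s\},
$$
and take $\tau=s/4$. Since $V_t$ is predictable,
$$
\mathsf P(\exists t:\ X_t>\tau,\ V_t\le2s)\le\tau^{-p}\,\mathsf E\sum_tv_t^p\mathbf 1\{V_t\le2s\}\le\frac{(2s)^{p/2}}{\tau^p}=\left(\frac{32}s\right)^{p/2}.
$$
On the rest of $D_s$ no increment is truncated, and
$$
\sum_t(\widetilde X_t-v_t^2/2)>x+V_T/2\ge s/2 .
$$
By (4.3) and Markov's inequality, this has probability at most $e^{-\theta s/2}\le e^{-s/18}+(32/s)^{p/2}$. Hence $\mathsf P(D_s)\le2(32/s)^{p/2}+e^{-s/18}$. Summation over $j$ gives (4.1). □

We now define a meta-learner. It combines a product update, as in [6], with a quadratic factor of the kind used by Catoni [4]. A different clipping scheme is used in [12]. Rescale the data so that $Y=1$, and let $\bar z_{t,k}$ be the projection of $z_{t,k}$ onto $[-1,1]$. Put $\varepsilon=1/48$ and $w_{0,k}=1$ for $k=0,\dots,N$. Predict and update by
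$$
\hat y_t=\frac{\sum_kw_{t-1,k}\bar z_{t,k}}{\sum_kw_{t-1,k}},\qquad
w_{t,k}=w_{t-1,k}\big(1+\xi_{t,k}+\xi_{t,k}^2-4\varepsilon^2\Delta_{t,k}^2\big), \tag{4.4}
$$
where
$$
\Delta_{t,k}=\bar z_{t,k}-\hat y_t,\qquad \xi_{t,k}=\varepsilon(y_t-\hat y_t)\Delta_{t,k}.
$$
The factor in (4.4) is at least $1/2$, because $1+\xi+\xi^2\ge3/4$ and $|\Delta_{t,k}|\le2$. The algorithm uses neither $p$ nor $T$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that for all $p\in[2,\infty)$, $N\ge1$ and $T\ge4N^2$,*
$$
cY^2\Psi_p\le\mathscr R_p(N,T)\le CY^2\Psi_p,\qquad
\Psi_p=\ln(N+1)+N^{2/p}\min\left\{\frac p{p-2},\ \ln T\right\},
$$
*where $p/(p-2)=\infty$ for $p=2$. The algorithm (4.4) attains the upper bound for every $p$.*

*Proof.* Let $Y=1$.

(1) *The total weight.* By the choice of $\hat y_t$, we have $\sum_kw_{t-1,k}\xi_{t,k}=0$. The conditional $L_p$ norm of $y_t-\hat y_t$ is at most $2$, so $\mathsf E_{t-1}\xi_{t,k}^2\le4\varepsilon^2\Delta_{t,k}^2$. Thus $\sum_kw_{t,k}$ is a supermartingale, and Jensen's inequality gives
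$$
\mathsf E\max_k\ln w_{T,k}\le\ln M. \tag{4.5}
$$

(2) *The regret against one expert.* Fix $t,k$ and omit these indices. Denote the factor in (4.4) by $\phi$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so
$$
\ln\phi\ge\ln(1+\xi+\xi^2)-8\varepsilon^2\Delta^2\ge\xi\mathbf 1\{\xi\le1\}-8\varepsilon^2\Delta^2 .
$$
Put $J=(2/\varepsilon)\xi\mathbf 1\{\xi>1\}$. Then $\mathsf E_{t-1}J\le(2/\varepsilon)\mathsf E_{t-1}\xi^2\le8\varepsilon\Delta^2$. Since $24\varepsilon=1/2$, it follows that
$$
(y-\hat y)^2-(y-\bar z)^2=\frac2\varepsilon\xi-\Delta^2\le96\ln\phi+(J-\mathsf E_{t-1}J)-\frac{\Delta^2}2 .
$$
Next, let $r=z-\bar z$. Since $|\mu|\le1$, we have $r(\mu-\bar z)\le0$. Hence
$$
(y-\bar z)^2-(y-z)^2=2r(y-\bar z)-r^2\le2r(y-\mu)-r^2 .
$$
The martingale difference $J-\mathsf E_{t-1}J+2r(y-\mu)$ has conditional $L_p$ norm at most $8|\Delta|+4|r|\le9\sqrt{\Delta^2+r^2}$. Therefore
$$
X_{t,k}=\frac{J-\mathsf E_{t-1}J+2r(y-\mu)}{162},\qquad v_{t,k}=\frac{\sqrt{\Delta^2+r^2}}{18}
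$$
satisfy the assumptions of Lemma 4.1. Put $S_k=\sum_t(X_{t,k}-v_{t,k}^2)$. Adding the two loss inequalities and summing over $t$, we obtain
$$
R_T\le96\max_k\ln w_{T,k}+162\max_kS_k. \tag{4.6}
$$

(3) *Bounding the maximum.* Let $x_0=32M^{2/p}+18\ln M$. Then
$$
\mathsf E\max_kS_k\le x_0+\sum_k\int_{x_0}^\infty\mathsf P(S_k>x)\,dx .
$$
Apply (4.1). The exponential terms contribute at most $36$ in total. After the substitution $x=32M^{2/p}u$, the power terms contribute at most
$$
128M^{2/p}\int_1^\infty u^{-p/2}\,du=\frac{256M^{2/p}}{p-2}.
$$

Alternatively, apply (4.1) only for $x\le MT$. The power terms then contribute at most $128M^{2/p}\ln(MT)$. By (2.2) and $|r|\le|z|$, we have $\mathsf E\sum_tv_{t,k}^2\le T$. Chebyshev's inequality gives $\mathsf P(S_k>x)\le T/x^2$, so the range $x>MT$ contributes at most $1$.

Since $M\le\min\{2N,T\}$, these two estimates, together with (4.5) and (4.6), prove the upper bound.

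(4) *The lower bound.* Put $m=\lfloor\log_4(T/N)\rfloor$. The assumption $T\ge4N^2$ gives $m\ge\max\{1,\frac14\log_4T\}$. For $i=0,\dots,m-1$, let
$$
A_i=2^i(4N)^{1/p},\qquad q_i=A_i^{-p}=\frac{2^{-ip}}{4N}.
$$
Use $N$ blocks of $m$ rounds, with independent labels and zero labels outside the blocks. In round $i$ of a block, the label is $A_i$ with probability $q_i$ and zero otherwise. Expert $k$ predicts $A_i$ in round $i$ of block $k$, provided that all earlier labels of this block were zero. In all other rounds it predicts zero. Conditions (2.1) and (2.2) hold, since $\sum_iA_i^2\le4^{m+1}N/3\le6T$.

Put $W=N\sum_iq_iA_i^2$. The probability that some label is nonzero is at most $N\sum_iq_i\le1/3$. Thus, with probability at least $\frac23q_i$, round $i$ of block $k$ carries the only nonzero label. On this event
$$
G_k=A_i^2-\sum_{l<i}A_l^2\ge\tfrac23A_i^2 .
$$
These events are disjoint, and $\sum_t\mu_t^2=N\sum_iq_i^2A_i^2\le W/4$. By (2.5),
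$$
\mathsf ER_T\ge\left(\frac49-\frac14\right)W\ge\frac7{144}N^{2/p}\sum_{i=0}^{m-1}2^{-i(p-2)}\ge\frac7{288}N^{2/p}\min\left\{m,\ \frac p{3(p-2)}\right\}.
$$
In the last step we kept only the terms with $i(p-2)\le1$.

Finally, let the first $l=\lfloor\log_2N\rfloor$ labels be independent random signs, and let the experts list all $2^l$ sign patterns. Set all other labels and predictions to zero. This standard example gives $\mathsf ER_T\ge l$. The two lower bounds together imply $\mathscr R_p(N,T)\ge c\Psi_p$. □

*Remark 4.3.* Since $\mathsf ES_k\le0$, step (2) also bounds the pseudo-regret of (4.4) by $96Y^2\ln M$, already for $p=2$. The polynomial dependence on $N$ comes entirely from choosing the expert after the labels are seen. For the DVAW pool and any fixed $p>2$, Theorem 4.2 gives $\mathsf ER_T=O((\ln T)^{2/p})$. So the term $(\ln T)^2$ in Theorem 3.2 is necessary for $p=2$ and for no larger $p$.

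The algorithm (4.4) needs $Y$. The approach of [15] can be adapted to avoid this, at a logarithmic cost. Let $D=\lceil\log_2M\rceil$. Place the experts at the leaves of a complete binary tree of depth $D$, filling unused leaves with zero experts. Each inner node runs the two-dimensional VAW algorithm $\mathscr A(\lambda)$ on the predictions of its children. The root gives the final prediction. This takes $O(M)$ operations per round.

**Proposition 4.4.** *Under (2.1) and (2.2), the tree of VAW forecasters satisfies*
$$
\mathsf ER_T\le\lambda D+2Y^2M^{2/p}\min\{p,D\}\ln\left(1+\frac{6MY^2T}\lambda\right).
$$

*Proof.* Let $h_{t,\nu}$ be the quantity $h_t$ of node $\nu$. By Lemma 2.1, the sum of squared predictions of any node or leaf is at most $\Xi=6\sum_ty_t^2+\sum_t\|z_t\|_2^2$. Hence
$$
\sum_th_{t,\nu}\le\Lambda:=2\ln(1+\Xi/\lambda),\qquad \mathsf E\Lambda\le2\ln(1+6MY^2T/\lambda).
$$
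Apply (2.3) along the path from the root to the best expert. Writing $\mathscr N_l$ for the set of $2^l$ nodes at depth $l$, we get
$$
R_T\le\lambda D+\sum_{l=0}^{D-1}\max_{\nu\in\mathscr N_l}\sum_th_{t,\nu}y_t^2 .
$$
Two applications of Hölder's inequality and the predictability of $h_{t,\nu}$ give
$$
\mathsf E\max_{\nu\in\mathscr N_l}\sum_th_{t,\nu}y_t^2
\le\mathsf E\left[\Lambda^{1-2/p}\Big(\sum_{\nu\in\mathscr N_l}\sum_th_{t,\nu}|y_t|^p\Big)^{2/p}\right]
\le2^{2l/p}Y^2\,\mathsf E\Lambda .
$$
Since $2^{D-1}<M$ and $1-2^{-2/p}\ge1/p$, we have $\sum_{l<D}2^{2l/p}\le M^{2/p}\min\{p,D\}$. □

## 5. Conclusion

We studied whether the cost of using VAW as a meta-learner can be avoided when the labels are controlled only through their moments. With two moments it cannot. The minimax regret against the best expert is asymptotically $NY^2\ln(T/N)$, which is the cost of linear aggregation, and VAW attains it. On the pool used by VE-DVAW, the order $(\ln T)^2$ is optimal among all meta-learners. With $p>2$ moments the minimax regret is bounded in $T$ and has order $N^{2/p}$ for fixed $p$. The classical order $\ln N$ is recovered as $p\to\infty$.

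Two questions remain. For $p>2$ we found the order of the minimax regret but not its leading constant. We also do not know whether this order can be attained without knowledge of $Y$, that is, whether the logarithmic factors in Proposition 4.4 can be removed.
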